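# An axiomatic characterization of the pseudo-monotone Tikhonov regularization and applications to sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method for solving underdetermined linear systems selects one point in each affine subspace. It is consistent if its answer does not change when we add equations that this answer already satisfies. We prove that in $\mathbb R^n$, $n\ge3$, every consistent and continuous method is the limit of a Tikhonov regularization with a strictly pseudo-monotone bifunction, upper semicontinuous and convex in its second variable. This fails for $n=2$, and neither monotone bifunctions nor penalty functions suffice. A similar characterization holds for selections from compact convex subsets of a Banach space. As an application, we find the exact asymptotic proportion of noiseless Gaussian measurements that such methods need in order to recover a signal with independent, identically distributed coordinates. For sparse signals whose nonzero entries have a symmetric atomless law, it is the Donoho–Tanner threshold of $\ell^1$ minimization.

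*Keywords:* Equilibrium problem, regularization method, pseudo-monotonicity, selection rule, sparse recovery, phase transition.

*2020 MSC:* 47J20, 47H04, 49J53, 65J20, 94A12

## 1. Introduction

Throughout, $E$ is a real Banach space. Consider a nonempty closed convex set $C\subset E$ and an *equilibrium bifunction*, that is, a function $\Phi:C\times C\to\mathbb R$ vanishing on the diagonal. The *equilibrium problem* of Blum and Oettli (1994) reads
$$\text{find } x\in C \text{ such that } \Phi(x,y)\ge0\quad\forall y\in C.\tag{EP}$$
We write $SEP(C,\Phi)$ for its solution set. A solvable linear system $Ax=b$ is the case $C=\mathbb R^n$, $\Phi(x,y)=\langle Ax-b,A(y-x)\rangle$.

When (EP) has many solutions, one of them must be chosen. The regularization method of Tikhonov (1963) makes this choice by replacing $\Phi$ with $\Phi+\epsilon\theta$ and letting $\epsilon\to0$. Hung and Muu (2011) and Dinh and Muu (2011) justified it for pseudo-monotone $\Phi$ and strongly monotone $\theta$. Alleche, Rădulescu and Sebaoui (2015) observed that strict pseudo-monotonicity of $\theta$ is enough to determine the limit. Their observation raises two questions. Which ways of choosing a solution arise from such bifunctions? Can they recover an unknown from fewer data than a convex penalty can?

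We answer the first question with two axioms. A *selection rule* on a family $\mathcal F$ of sets assigns a point $s(K)\in K$ to each $K\in\mathcal F$. It is *consistent* if
$$K,K'\in\mathcal F,\quad s(K)\in K'\subset K\quad\Longrightarrow\quad s(K')=s(K).$$
This is the independence of irrelevant alternatives of Nash (1950). The second axiom is that $s(K)$ depends continuously on $K$.

The closest earlier result is due to Csiszár (1991). For rules on affine subspaces he assumed consistency, continuity and two further axioms: distinctness, which excludes nonsmooth penalties, and locality with respect to the coordinates. He concluded that the rule minimizes a sum of functions of one coordinate. For bargaining problems, Peters and Wakker (1991) showed that consistent, continuous, Pareto optimal rules maximize a function in dimension two, but need not in higher dimension. The link between revealed preference and generalized monotonicity is developed in John (1998). The operators that do derive from a quasi-convex function are studied in De Pascale and Pegon (2026).

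On the second question, the number of Gaussian measurements needed by $\ell^1$ minimization is described in Donoho and Tanner (2009). General convex penalties are treated in Chandrasekaran et al. (2012) and Amelunxen et al. (2014). Celentano and Montanari (2022) proved lower bounds on the error that hold across convex penalties. Unrestricted decoders can do strictly better, see Wu and Verdú (2012).

In this paper, we show that in dimension at least three the consistent continuous rules on finite-dimensional affine subspaces are exactly those defined by coercive strictly pseudo-monotone regularizers (Theorem 3.1). The axioms mention no convexity, order or objective function. We prove a similar result for compact convex sets in any dimension (Theorem 3.4). We then answer the second question for noiseless Gaussian measurements of a signal with independent, identically distributed coordinates: no consistent continuous rule has a better asymptotic threshold than separable convex penalties (Theorem 4.1). Since a rule need not minimize anything, the usual arguments through sublevel sets are unavailable. We apply pseudo-monotonicity to a pair of random signals instead.

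## 2. Notations and preliminary results

A *flat* is a nonempty finite-dimensional affine subspace of $E$, and a *$k$-flat* is one of dimension $k$. We say that $k$-flats $L_j$ converge to a $k$-flat $L$ if we can write
$$L_j=x^j+\operatorname{span}(d^j_1,\dots,d^j_k),\qquad L=x+\operatorname{span}(d_1,\dots,d_k),$$
with $x^j\to x$ and $d^j_i\to d_i$ in norm. A rule on flats is *continuous* if it is continuous on $k$-flats for every $k$. Compact convex sets are always nonempty, and they converge in the Hausdorff distance. In both cases, $K_j\to K$ has the following consequence.

**(P)** Every point of $K$ is a limit of points $y_j\in K_j$, and every bounded sequence $y_j\in K_j$ has a cluster point in $K$.

An equilibrium bifunction $\Phi$ is called

1. *monotone* if $\Phi(x,y)+\Phi(y,x)\le0$ for all $x,y$;
2. *pseudo-monotone* if $\Phi(x,y)\ge0$ implies $\Phi(y,x)\le0$;
3. *strictly pseudo-monotone* if $\Phi(x,y)\ge0$ and $x\ne y$ imply $\Phi(y,x)<0$.

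We put $\Phi^+(y)=\{x\mid\Phi(x,y)\ge0\}$.

**Definition 2.1.** A *regularizer* is a strictly pseudo-monotone equilibrium bifunction $\theta:E\times E\to\mathbb R$ that is upper semicontinuous on $E\times E$ and convex in its second variable. It is *coercive* if $\theta^+(y)\cap L$ is bounded for every $y\in E$ and every flat $L$.

We ask for convexity rather than quasi-convexity because convexity is preserved by sums. We use the following form of Ky Fan's inequality, see Fan (1961, 1972).

**Theorem 2.2.** *Let $\Phi$ be an equilibrium bifunction on $C$, upper semicontinuous in its first variable and convex in its second. If $\Phi^+(y_0)$ lies in a compact set for some $y_0\in C$, then (EP) has a solution.*

**Proposition 2.3.** *Let $\theta$ be a regularizer. Then $SEP(K,\theta)$ is a single point $s_\theta(K)$ for every compact convex set $K$, and the rule $s_\theta$ is consistent and continuous. If $\theta$ is coercive, the same holds for flats.*

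*Proof.* Existence follows from Theorem 2.2, and uniqueness from strict pseudo-monotonicity. Consistency is then immediate.

Let $K_j\to K$, $x_j=s_\theta(K_j)$ and $x=s_\theta(K)$. Choose $y_j\in K_j$ with $y_j\to x$. If $x_j\not\to x$, then $\|x_j-y_j\|>r>0$ along a subsequence. Take $w_j\in[y_j,x_j]$ with $\|w_j-y_j\|=r$. Since $\theta(x_j,w_j)\ge0$, we have $\theta(w_j,x_j)<0$. The convex function $\theta(w_j,\cdot)$ vanishes at $w_j$, so $\theta(w_j,y_j)>0$.

By (P), $(w_j)_j$ has a cluster point $w\in K$. It satisfies $w\ne x$ and $\theta(w,x)\ge0$. Since also $\theta(x,w)\ge0$, this contradicts strict pseudo-monotonicity. $\square$

The next result says that $s_\theta$ is the choice made by the Tikhonov method. It is a variant of Alleche et al. (2015, Theorem 3.1), and we follow their argument.

**Theorem 2.4.** *Let $\theta$ be a regularizer and suppose that:*

1. *$C$ is compact, or $C$ is finite-dimensional and $\theta$ is coercive;*
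2. *$\Phi$ is pseudo-monotone, upper semicontinuous in its first variable and convex in its second;*
3. *$S=SEP(C,\Phi)$ is nonempty.*

*Then $SEP(C,\Phi+\epsilon\theta)\neq\emptyset$ for every $\epsilon>0$. As $\epsilon\to0$, any points $x_\epsilon\in SEP(C,\Phi+\epsilon\theta)$ converge to the unique $x\in S$ such that $\theta(x,y)\ge0$ for all $y\in S$.*

*Proof.* For $y\in S$ we have $\Phi(\cdot,y)\le0$, and hence $(\Phi+\epsilon\theta)^+(y)\subset\theta^+(y)\cap C$. The last set is compact. Thus the points $x_\epsilon$ exist by Theorem 2.2, stay in a fixed compact set, and satisfy $\theta(x_\epsilon,y)\ge0$ for all $y\in S$.

A cluster point $x$ as $\epsilon\to0$ satisfies the same inequalities. For $y\in C$, we have $\Phi(x_\epsilon,y)\ge-\epsilon\theta(x_\epsilon,y)$, and $\theta(\cdot,y)$ is bounded above on compact sets. Hence $x\in S$. Strict pseudo-monotonicity allows only one such point. $\square$

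We shall construct regularizers from the following objects.

**Definition 2.5.** A *descent field* is a multivalued mapping $D:E\rightrightarrows E$ such that:

- **(D1)** the graph of $D$ is open in $E\times E$;
- **(D2)** each $D(x)$ is a convex cone, possibly empty, which does not contain $0$;
- **(D3)** if $x\ne y$, then $y-x\in D(x)$ or $x-y\in D(y)$.

Its *normal cones* are $N(x)=\{z\in E^*\mid\langle z,d\rangle\le0\ \ \forall d\in D(x)\}$.

The next proof glues local bases of these cones. This device is known for normal operators of quasi-convex functions, see Aussel and Hadjisavvas (2005) and Castellani and Giuli (2024).

**Proposition 2.6.** *For every descent field $D$ there is a mapping $G:E\rightrightarrows E^*$ with nonempty, convex, weak\* compact values such that*
$$\theta(x,y)=\max_{z\in G(x)}\langle z,y-x\rangle\tag{1}$$
*is a regularizer, and $\theta(x,y)<0$ if and only if $y-x\in D(x)$.*

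*Proof.* By (D3), the set $X=\{x\mid D(x)\ne\emptyset\}$ omits at most one point $x_0$. Let $a\in X$. By (D1) and a rescaling, there are a vector $d_a$ and an open neighborhood $U_a$ of $a$ such that, for $x\in U_a$, the cone $D(x)$ contains the closed ball of center $d_a$ and radius one. Then $\|z\|\le-\langle z,d_a\rangle$ for $z\in N(x)$. Therefore
$$G_a(x)=\{z\in N(x)\mid\langle z,d_a\rangle=-1\},\qquad x\in U_a,$$
is a convex weak\* compact subset of the unit ball, and it contains a positive multiple of every nonzero element of $N(x)$.

If $d\notin D(x)$, the Hahn–Banach theorem gives $z\in G_a(x)$ with $\langle z,d\rangle\ge0$. In particular $G_a(x)\ne\emptyset$. If $d\in D(x)$, then $\langle z,d\rangle<0$ for all $z\in G_a(x)$, because $D(x)$ is open. So the function $\sigma_a(x,d)=\max_{z\in G_a(x)}\langle z,d\rangle$ is negative exactly when $d\in D(x)$. Since $\sigma_a(x,d+td_a)=\sigma_a(x,d)-t$, we obtain
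$$\sigma_a(x,d)<t\iff d+td_a\in D(x).$$
By (D1), $\sigma_a$ is upper semicontinuous on $U_a\times E$.

Let $(\chi_a)_a$ be a locally finite continuous partition of unity on $X$, with the support of $\chi_a$ contained in $U_a$. Put $G(x)=\sum_a\chi_a(x)G_a(x)$ for $x\in X$. If $x_0$ exists, let $G(x_0)$ be the unit ball of $E^*$.

For $x\in X$ we have $\theta(x,y)=\sum_a\chi_a(x)\sigma_a(x,y-x)$. Moreover $\theta(x,y)\le\|y-x\|$ everywhere, with equality for $x=x_0$. Thus $\theta$ is upper semicontinuous and has the required sign. It is convex in $y$, and it is strictly pseudo-monotone by (D3). $\square$

## 3. Selection rules and the Tikhonov regularization method

### 3.1. Main results

**Theorem 3.1.** *Let $\dim E\ge3$ and let $s$ be a selection rule on the flats of $E$. The following conditions are equivalent:*

1. *$s$ is consistent, and it is continuous on $k$-flats for some $k$ with $2\le k<\dim E$;*
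2. *$s$ is consistent and continuous;*
3. *$s=s_\theta$ for a coercive regularizer $\theta$.*

*When they hold, $\theta$ can be chosen of the form (1). If moreover $E=\mathbb R^n$ and the system $Ax=b$ is solvable, then the inclusion*
$$0\in A^{\mathsf T}(Ax_\epsilon-b)+\epsilon G(x_\epsilon)\tag{2}$$
*has a solution for every $\epsilon>0$, and any choice of solutions converges to $s(\{x\mid Ax=b\})$ as $\epsilon\to0$.*

We need two lemmas. A statement like the first part of the next one is used in Csiszár (1991).

**Lemma 3.2.** *Let $k\ge1$ and $\dim E\ge k+2$. Let $s$ be a consistent rule on flats which is continuous on $(k+1)$-flats.*

1. *If a $k$-flat $L$ lies in a $(k+2)$-flat $V$, then there is a $(k+1)$-flat $H$ with $L\subset H\subset V$ and $s(H)=s(L)$.*
2. *The rule $s$ is continuous on $k$-flats.*

*Proof.* Write $V=L+\mathbb Re+\mathbb Rf$. Put $u(t)=e\cos t+f\sin t$ and $H_t=L+\mathbb Ru(t)$. Then $s(H_t)\in L+\lambda(t)u(t)$ for a continuous real function $\lambda$. Since $H_\pi=H_0$ and $u(\pi)=-u(0)$, we have $\lambda(\pi)=-\lambda(0)$. So $s(H_t)\in L$ for some $t\in[0,\pi]$, and consistency gives $s(H_t)=s(L)$.

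Now let $L_j\to L$. For large $j$, the first part applies in $L_j+\mathbb Re+\mathbb Rf$. It gives $t_j\in[0,\pi]$ with $s(L_j)=s(L_j+\mathbb Ru(t_j))$. Along any subsequence on which $t_j\to t$, we get $s(L_j)\to s(H_t)$. This limit belongs to $L$ by (P), so it equals $s(L)$ by consistency. $\square$

For a rule $s$ on flats, $x\in E$ and $d\ne0$, define the number $t(x,d)$ and the cone $D(x)$ by
$$s(x+\mathbb Rd)=x+t(x,d)\,d,\qquad D(x)=\{d\ne0\mid t(x,d)>0\}.\tag{3}$$
If $s$ is consistent and $x=s(L)$, then every line of $L$ through $x$ selects $x$. Hence
$$x=s(L)\quad\Longrightarrow\quad D(x)\cap(L-x)=\emptyset.\tag{4}$$
The main point is that a third dimension forces these cones to be convex.

**Lemma 3.3.** *Under condition 1 of Theorem 3.1, the mapping $D$ in (3) is a descent field.*

*Proof.* By repeated use of Lemma 3.2, $s$ is continuous on planes and on lines. Thus $t$ is continuous, which gives (D1). For $x\ne y$ we have $t(x,y-x)+t(y,x-y)=1$, which gives (D3).

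It remains to show that the cone $D(x)$ is convex. After a translation we may assume that $x=0$. Let $d_1,d_2\in D(0)$, and let $V$ be a three-dimensional linear subspace containing them. All lines and planes below are linear subspaces of $V$. Call one of them *neutral* if it selects $0$.

We claim that $d_1$ and $d_2$ lie strictly on the same side of every neutral plane $H$.

First, if a plane $P$ is not neutral, then $s(P)\notin H$. Otherwise the line $\mathbb R\,s(P)$ would select $s(P)$ as a subset of $P$, and $0$ as a subset of $H$.

Next, consider the pencil of all planes containing $d_i$. None of them is neutral, since otherwise the line $\mathbb Rd_i$ would be neutral. The pencil is connected and $s$ is continuous on it. Hence the points selected by its planes all lie in one open half-space of $V$ bounded by $H$. By Lemma 3.2, one of these points is $s(\mathbb Rd_i)$, a positive multiple of $d_i$. So this half-space contains $d_i$.

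Finally, a plane containing both $d_1$ and $d_2$ belongs to both pencils. The two half-spaces therefore coincide, and the claim follows.

Now let $d\in[d_1,d_2]$. We have $d\ne0$, because $D(0)\cap(-D(0))=\emptyset$. By the claim, $d$ lies in no neutral plane. By Lemma 3.2, every neutral line lies in a neutral plane, so $t(0,d)\ne0$. The continuous function $t(0,\cdot)$ is positive at $d_1$ and does not vanish on $[d_1,d_2]$. Thus $[d_1,d_2]\subset D(0)$. $\square$

*Proof of Theorem 3.1.* Proposition 2.3 shows that 3 implies 2, and 2 implies 1 with $k=2$.

Assume 1. Let $\theta$ be the regularizer given by Lemma 3.3 and Proposition 2.6. By (4), $s(L)\in SEP(L,\theta)$ for every flat $L$.

To prove coercivity, fix $y$ and a flat $L$, which we may enlarge so that $y\in L$. Let $x\in\theta^+(y)\cap L$ with $x\ne y$, and let $\ell$ be the line through $x$ and $y$. Then $t(x,y-x)\le0$, which means that $x\in[y,s(\ell)]$. The lines of $L$ through $y$ form a compact family, on which $s$ is continuous and hence bounded. So $\theta^+(y)\cap L$ is bounded, and 3 holds.

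For the last assertion, apply Theorem 2.4 on $\mathbb R^n$ to the monotone bifunction $\Phi(x,y)=\langle Ax-b,A(y-x)\rangle$. Since $G(x_\epsilon)$ is compact and convex, (2) is equivalent to $x_\epsilon\in SEP(\mathbb R^n,\Phi+\epsilon\theta)$. $\square$

When $C$ is compact, the solution set in Theorem 2.4 is compact and convex, see Alleche et al. (2015, Theorem 2.5). The next theorem shows that every consistent continuous way of choosing from compact convex solution sets is also a Tikhonov limit. It needs no restriction on the dimension.

**Theorem 3.4.** *A selection rule $s$ on the compact convex subsets of $E$ is consistent and continuous if and only if $s=s_\theta$ for a regularizer $\theta$. This regularizer can be chosen of the form (1).*

*Proof.* One implication is Proposition 2.3. Let $s$ be consistent and continuous.

We first show that if $I'\subset I$ are segments, then $s(I')$ is the point of $I'$ nearest to $s(I)$. This is clear when $s(I)\in I'$. Otherwise, parametrize the line so that $s(I)=0$ and $I'=[p,q]$ with $0<p\le q$. The function $f(a)=s([a,q])$ is continuous on $[0,p]$, and $f(0)=0$.

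Suppose that $f(p)>p$, and let $a_0<p$ be the last fixed point of $f$. For $a_0<a<p$ we have $f(a)>a$, so by consistency $f$ is constant on a right neighborhood of $a$. Being continuous, $f$ is then constant on $[a_0,p]$. This contradicts $f(a_0)=a_0<f(p)$.

Put $D(x)=\{d\mid s([x,x+d])\ne x\}$. Properties (D1) and (D3) are immediate. By the above, $D(x)$ is a cone and $D(x)\cap(-D(x))=\emptyset$.

Suppose that $D(x)$ is not convex. Then there are linearly independent $d_1,d_2\in D(x)$ and $d\in\,]d_1,d_2[$ with $d\notin D(x)$. Put $y_i=x+\tau d_i$ and $w=x+\tau d$. For all small $\tau>0$,
$$s([x,y_i])=y_i\quad(i=1,2),\qquad s([w,x])=x.$$
Also $s([y_i,w])=w$ for at least one $i$, by comparison with $s([y_1,y_2])$. In the triangle with vertices $x,y_i,w$, each side thus selects a vertex which the other side through that vertex does not select. By consistency, the triangle selects a point $o_\tau$ of its relative interior.

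It follows that $D(o_\tau)\cap\operatorname{span}(d_1,d_2)=\emptyset$. By (D3), the plane of the triangle contains at most one such point, so $o_\tau$ does not depend on $\tau$. But $o_\tau\ne x$ and $o_\tau\to x$ as $\tau\to0$, a contradiction.

Thus $D$ is a descent field. Let $\theta$ be given by Proposition 2.6. If $x=s(K)$ and $y\in K$, then $s([x,y])=x$, so $\theta(x,y)\ge0$. Hence $s=s_\theta$. $\square$

### 3.2. Examples on the sharpness of Theorem 3.1

**Example 3.5** (dimension two). If $s=s_\theta$ on flats, then the cone $D(x)$ in (3) is generated by the convex set $\{y-x\mid\theta(x,y)<0\}$, and so it is convex. Indeed, when a line through $x$ selects $y\ne x$, we have $\theta(x,y)<0$, and convexity makes $\theta(x,\cdot)$ positive on the opposite ray. When the line selects $x$, we have $\theta(x,\cdot)\ge0$ on it.

In $\mathbb R^2$, put $\nu_\psi=(\cos\psi,\sin\psi)$ and $\tau_\psi=(-\sin\psi,\cos\psi)$. Define $s(\mathbb R^2)=0$ and
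$$s(\{x\mid\langle x,\nu_\psi\rangle=h\})=h\,(\nu_\psi-\sin(2\psi)\,\tau_\psi).$$
The formula is invariant under $(\psi,h)\mapsto(\psi+\pi,-h)$, and lines through $0$ select $0$. So $s$ is well defined, continuous and consistent. At $p=(1,0)$ we find
$$t(p,\tau_\psi)=-\sin\psi\,\cos2\psi.$$
Hence $D(p)$ consists of three disjoint open sectors, and no regularizer defines $s$.

**Example 3.6** (penalty functions do not suffice). In $\mathbb R^n$, $n\ge3$, let $M$ rotate the first coordinate plane by $\pi/3$ and fix the other coordinates. Since $\langle Md,d\rangle\ge\|d\|^2/2$, the bifunction $\theta(x,y)=\langle Mx,y-x\rangle$ is a coercive regularizer.

The points $p_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3,0,\dots,0)$ satisfy $\langle Mp_j,p_{j+1}-p_j\rangle=0$. So the line through $p_j$ and $p_{j+1}$ selects $p_j$. If $s_\theta(L)$ were always the unique minimizer on $L$ of a function $f$, we would get $f(p_0)<f(p_1)<f(p_2)<f(p_0)$.

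**Example 3.7** (monotone bifunctions do not suffice). Let $B_t$ be the unit ball of the $\ell^t$ norm in $\mathbb R^n$, $n\ge3$, and put
$$K_t=\tfrac t2B_2\ \ (0\le t\le2),\qquad K_t=B_t\ \ (2\le t\le4),\qquad K_t=\tfrac t4B_4\ \ (t\ge4).$$
These sets are strictly convex, increase continuously and exhaust $\mathbb R^n$. Say that $K_t$ *touches* a flat $L$ if $L$ meets $K_t$ but not its interior. The first $K_t$ that meets $L$ touches it. By strict convexity and nesting, all touching sets meet $L$ in the same single point, which we call $s(L)$. This rule is consistent. It is continuous because touching is preserved under limits of $(t,L)$, and the first contact times stay bounded along a convergent sequence of flats.

Let $\theta$ be any coercive regularizer with $s_\theta=s$. We show that it is not monotone.

For $x\in\partial B_t$, $t\in\{2,4\}$, put $\nu=(x_i^{t-1})_i$. The tangent hyperplane $\{y\mid\langle\nu,y\rangle=1\}$ selects $x$, so $x$ minimizes the convex function $\theta(x,\cdot)$ on it. Hence there is $\lambda\in\mathbb R$ with
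$$\theta(x,y)\ge\lambda(\langle\nu,y\rangle-1)\quad\forall y\in\mathbb R^n.\tag{5}$$
Since $s(\mathbb R^n)=0$, we have $\theta(e_1,0)<0$. Taking $y=0$ and $y=2e_1$ in (5) and using upper semicontinuity, we find constants such that $0<c\le\lambda\le c'$ for $x$ near $e_1$. For small $b>0$, let
$$p=((1-b^4)^{1/2},b^2,0,\dots,0)\in\partial B_2,\qquad q=((1-b^4)^{1/4},b,0,\dots,0)\in\partial B_4.$$
The bracket in (5) equals $b^3+O(b^4)$ for $(x,y)=(p,q)$, and $O(b^4)$ for $(x,y)=(q,p)$. Thus $\theta(p,q)+\theta(q,p)\ge cb^3-O(b^4)>0$.

## 4. Applications to sparse recovery

Let $\mu$ be a Borel probability measure on $\mathbb R$. Let $x\in\mathbb R^n$ have independent coordinates of law $\mu$. Let $A$ be an $m\times n$ matrix with independent standard Gaussian entries, independent of $x$. Given $A$ and $b=Ax$, a rule $s$ returns
$$\hat x_s=s(\{y\mid Ay=b\})=s(x+\ker A).$$
We denote by $\mathcal S_n$ the set of all consistent continuous rules on the flats of $\mathbb R^n$. By Theorem 3.1, when $1\le m\le n-2$ it is enough to require continuity for systems of $m$ independent equations. The rule may be designed with full knowledge of $\mu$, $m$ and $n$.

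For independent random variables $\xi$ of law $\mu$ and $\zeta$ of law $\mathcal N(0,1)$, put
$$\alpha_\mu=\inf\big\{\mathbb E\operatorname{dist}(\zeta,\partial\varphi(\xi))^2\ \big|\ \varphi:\mathbb R\to\mathbb R\text{ convex}\big\}\in[0,1].$$

**Theorem 4.1.** *Suppose that $n\to\infty$ and $m/n\to\alpha\in\,]0,1[$.*

1. *If $\alpha<\alpha_\mu$, then there is $\eta>0$, depending only on $\mu$ and $\alpha$, such that*
$$\sup_{s\in\mathcal S_n}\mathbb P\big(\|\hat x_s-x\|\le\eta\sqrt n\big)\longrightarrow0.$$
2. *If $\alpha>\alpha_\mu$, then there is a strictly convex function $\varphi:\mathbb R\to\mathbb R$ such that the rule $s(L)=\operatorname{argmin}_{y\in L}\sum_i\varphi(y_i)$ belongs to $\mathcal S_n$, and $\mathbb P(\hat x_s=x)\to1$.*

The second part follows the argument of Chandrasekaran et al. (2012). We include it to show that the first part is sharp.

The *Gaussian width* of a nonempty compact subset $S$ of the unit sphere is $w(S)=\mathbb E\max_{z\in S}\langle z,g\rangle$, where $g$ is a standard Gaussian vector. We use the escape theorem of Gordon (1988) in the following form, see Chandrasekaran et al. (2012, Section 3). If $Y$ is a uniformly distributed linear subspace of codimension $k$, and $u\ge0$, then
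$$w(S)\le\sqrt k-1-u\quad\Longrightarrow\quad\mathbb P(Y\cap S\ne\emptyset)\le e^{-u^2/2}.\tag{6}$$

We begin with a dual description of $\alpha_\mu$. Let $P=\mu\otimes\mathcal N(0,1)$, and write the points of $\mathbb R^2$ as $\omega=(\xi,\zeta)$. A *swap kernel* is a symmetric Borel function $\kappa:\mathbb R^2\times\mathbb R^2\to[0,\frac12]$ which, for some $R>0$, vanishes whenever $|\xi-\xi'|>R$. Its *drift* is
$$h_\kappa(\omega)=\int\kappa(\omega,\omega')(\xi'-\xi)\,dP(\omega').$$

**Lemma 4.2.** *If $\alpha<\alpha_\mu$, then there are a swap kernel $\kappa$ and $c>0$ such that $\|\zeta-ch_\kappa\|^2_{L^2(P)}<1-\alpha$.*

*Proof.* The functions $ch_\kappa$ form a convex cone $\mathcal H$ in $L^2(P)$. Let $z$ belong to its polar cone $\mathcal H^\circ$. By symmetry, for every $\kappa$,
$$0\ge\langle z,h_\kappa\rangle=-\frac12\iint\kappa(\omega,\omega')\,(z(\omega)-z(\omega'))(\xi-\xi')\,dP\,dP.$$
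Hence $(z(\omega)-z(\omega'))(\xi-\xi')\ge0$ almost everywhere. The truncation $z_M=\max(-M,\min(z,M))$ has the same property. So the support $\Sigma\subset\mathbb R\times[-M,M]$ of the law of $(\xi,z_M)$ is a monotone set. Define
$$\beta(t)=\sup\big(\{-M\}\cup\{v\mid(u,v)\in\Sigma,\ u<t\}\big),$$
and let $\varphi$ be a primitive of this bounded nondecreasing function. For $(u,v)\in\Sigma$ we have $\beta\le v$ to the left of $u$ and $\beta\ge v$ to the right of $u$. Thus $z_M\in\partial\varphi(\xi)$ almost everywhere, and $\|\zeta-z_M\|^2\ge\alpha_\mu$.

Letting $M\to\infty$, we obtain $\operatorname{dist}(\zeta,\mathcal H^\circ)^2\ge\alpha_\mu$. Moreau's decomposition for mutually polar cones then gives
$$\operatorname{dist}(\zeta,\mathcal H)^2=1-\operatorname{dist}(\zeta,\mathcal H^\circ)^2<1-\alpha.\qquad\square$$

The next lemma shows that no descent field can have many normal directions near a typical signal. Its proof uses an exchangeable pair, a tool going back to Stein (1986).

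**Lemma 4.3.** *Let $\alpha<\alpha_\mu$. There are $\eta>0$, $\gamma<\sqrt{1-\alpha}$ and a sequence $p_n\to0$ with the following property. For every descent field on $\mathbb R^n$, the set*
$$S(x)=\{z\mid\|z\|=1,\ z\in N(u)\text{ for some }u\text{ with }\|u-x\|\le\eta\sqrt n\}$$
*satisfies $w(S(x))\le\gamma\sqrt n+2$ with probability at least $1-p_n$.*

*Proof.* Take $\kappa$, its range $R$, and $c$ from Lemma 4.2. Put $h=h_\kappa$, and choose $\eta>0$ and $\gamma$ such that
$$\|\zeta-ch\|_{L^2(P)}+2c\eta<\gamma<\sqrt{1-\alpha}.$$
Let $r=\eta\sqrt n$. Each $N(u)$ contains a unit vector, and $N$ has closed graph by (D1). So $S(x)$ is nonempty and compact, and the function
$$\sigma(x,d)=\max_{z\in S(x)}\langle z,d\rangle$$
is upper semicontinuous. It is sublinear and $1$-Lipschitz in $d$.

*Step 1: pseudo-monotonicity.* For all $x,y\in\mathbb R^n$,
$$\sigma(x,y-x)\le2r\quad\text{or}\quad\sigma(y,x-y)\le2r.\tag{7}$$
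Otherwise there are points $u,v$ within distance $r$ of $x,y$, and unit vectors $z\in N(u)$, $z'\in N(v)$, such that $\langle z,v-u\rangle>0$ and $\langle z',u-v\rangle>0$. This contradicts (D3).

*Step 2: an exchangeable pair.* Consider the Markov operator
$$Qf(\omega)=f(\omega)+\int\kappa(\omega,\omega')(f(\omega')-f(\omega))\,dP(\omega').$$
It is self-adjoint on $L^2(P)$. It is positive semidefinite, since $\kappa\le\frac12$ gives
$$\langle f,Qf\rangle=\|f\|^2-\frac12\iint\kappa\,(f(\omega)-f(\omega'))^2\,dP\,dP\ge\frac12\|f\|^2.$$
Hence $Q^{\otimes n}$ is self-adjoint and positive semidefinite on $L^2(P^{\otimes n})$, and it fixes the constants.

Let $W=(x,g)$ have law $P^{\otimes n}$, so that $g$ is a standard Gaussian vector independent of $x$. Let $W'=(y,g')$ be obtained from $W$ by one step of $Q^{\otimes n}$. Then $(W,W')$ and $(W',W)$ have the same law. Writing an indicator function as its mean plus a centered function, we get, for every Borel set $B$,
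$$\mathbb P(W\in B,\ W'\in B)\ge\mathbb P(W\in B)^2.\tag{8}$$

Let $T$ be the event $\{\sigma(x,y-x)\le2r\}$. Put $q(W)=\mathbb P(T\mid W)$ and $B=\{q<n^{-1/2}\}$. By (8), (7) and exchangeability,
$$\mathbb P(W\in B)^2\le2\,\mathbb P(\{W\in B\}\cap T)\le2n^{-1/2}.\tag{9}$$

*Step 3: averaging.* Fix $W\notin B$ and put $d=\mathbb E[(y-x)\mathbf 1_T\mid W]/q(W)$. By Jensen's inequality, $\sigma(x,d)\le2r$.

Given $W$, the coordinates of $y-x$ are independent and bounded by $R$ in absolute value. Their means form the vector $H=(h(x_i,g_i))_i$. For every unit vector $e$, the Cauchy–Schwarz inequality therefore gives
$$|\langle e,d-H\rangle|=\frac{|\mathbb E[\langle e,y-x-H\rangle\mathbf 1_T\mid W]|}{q(W)}\le\frac R{\sqrt{q(W)}}\le Rn^{1/4}.$$
Thus $\sigma(x,H)\le2r+Rn^{1/4}$, and
$$\sigma(x,g)\le\|g-cH\|+2c\eta\sqrt n+cRn^{1/4}.$$
By the law of large numbers, $\|g-cH\|/\sqrt n\to\|\zeta-ch\|_{L^2(P)}$ in probability. This limit does not involve the descent field. Together with (9), it yields a sequence $p_n\to0$, independent of the field, such that
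$$\mathbb P\big(\sigma(x,g)>\gamma\sqrt n\big)\le p_n/2.$$

By Markov's inequality, for $x$ outside a set of probability at most $p_n$, we have $\sigma(x,g)\le\gamma\sqrt n$ with probability at least $\frac12$ in $g$. By the Gaussian Poincaré inequality, $\sigma(x,\cdot)$ has variance at most one. So, by Chebyshev's inequality, $\sigma(x,g)\ge w(S(x))-2$ with probability at least $\frac34$. These two events intersect, which proves the lemma. $\square$

*Proof of Theorem 4.1.* For the first part, let $n\ge3$ and $s\in\mathcal S_n$. Let $D$ be the descent field of Lemma 3.3, and take $\eta$, $\gamma$ and $S(x)$ from Lemma 4.3.

By (4), the open convex cone $D(\hat x_s)$ does not meet $\ker A$. By separation, $N(\hat x_s)$ contains a unit vector of $Y=(\ker A)^\perp$. This is also true when $D(\hat x_s)$ is empty, since then $N(\hat x_s)=\mathbb R^n$. Consequently
$$\|\hat x_s-x\|\le\eta\sqrt n\quad\Longrightarrow\quad Y\cap S(x)\ne\emptyset.$$
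The subspace $Y$ is independent of $x$, uniformly distributed and of codimension $n-m$. Moreover $u_n=\sqrt{n-m}-\gamma\sqrt n-3\to\infty$. By Lemma 4.3 and (6), for large $n$ the probability in question is at most $p_n+e^{-u_n^2/2}$. This bound does not depend on $s$.

For the second part, choose a convex $\varphi_0$ with $\mathbb E\operatorname{dist}(\zeta,\partial\varphi_0(\xi))^2<\alpha$. Choose $0=t_0<t_1<\cdots$ tending to infinity with $\mathbb P(|\xi|>t_j)\le2^{-j}$. Let $\psi$ be a primitive of the odd piecewise linear function equal to $j$ at $t_j$. Then $\psi$ is strictly convex and superlinear, and $\mathbb E\,\psi'(\xi)^2<\infty$. For small $\lambda>0$, the function $\varphi=\varphi_0+\lambda\psi$ is strictly convex and superlinear, and it satisfies
$$\alpha':=\mathbb E\operatorname{dist}(\zeta,\partial\varphi(\xi))^2<\alpha.$$

Put $f(y)=\sum_i\varphi(y_i)$. The directional derivative $\theta(u,v)=f'(u;v-u)$ is upper semicontinuous and convex in $v$. If $\theta(u,v)\ge0$ and $u\ne v$, then $f(u)<f(v)$, and hence $\theta(v,u)<0$. So $\theta$ is a coercive regularizer. The rule $s=s_\theta$ minimizes $f$, and it belongs to $\mathcal S_n$ by Proposition 2.3.

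We have $\hat x_s=x$ whenever $\ker A$ misses the set $S=\{d\mid\|d\|=1,\ f'(x;d)\le0\}$, which we may assume nonempty. For $d\in S$ and $z\in\partial f(x)$, we have $\langle g,d\rangle\le\|g-z\|$. Hence
$$w(S)^2\le\sum_{i=1}^n\mathbb E_\zeta\operatorname{dist}(\zeta,\partial\varphi(x_i))^2.$$
The right-hand side divided by $n$ tends to $\alpha'<\alpha$ in probability. Since $\ker A$ has codimension $m$, the conclusion follows from (6). $\square$

**Corollary 4.4.** *Let $\mu=(1-\rho)\delta_0+\rho\nu$, where $0<\rho<1$ and $\nu$ is a symmetric atomless probability measure. Then Theorem 4.1 holds with*
$$\alpha_\mu=\min_{\tau\ge0}F(\tau),\qquad F(\tau)=\rho(1+\tau^2)+2(1-\rho)\,\mathbb E(\zeta-\tau)_+^2.$$

*Proof.* Let $\varphi$ be convex with $\partial\varphi(0)=[a,b]$, and put $\tau_1=\max(-a,0)$ and $\tau_2=\max(b,0)$. The function $\varphi$ is differentiable $\nu$-almost everywhere. Its derivative satisfies $|\varphi'|\ge\tau_1$ on the negative half-line and $|\varphi'|\ge\tau_2$ on the positive one. Therefore
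$$\begin{aligned}\mathbb E\operatorname{dist}(\zeta,\partial\varphi(\xi))^2&=\rho\Big(1+\int\varphi'^2\,d\nu\Big)+(1-\rho)\,\mathbb E\big[(\zeta-b)_+^2+(a-\zeta)_+^2\big]\\&\ge\tfrac12F(\tau_1)+\tfrac12F(\tau_2).\end{aligned}$$
For $\varphi(t)=\tau|t|$, the left-hand side equals $F(\tau)$. $\square$

The number $\min F$ is the Donoho–Tanner threshold of $\ell^1$ minimization at sparsity $\rho$, see Amelunxen et al. (2014, Section 4). So for these signals no consistent continuous rule improves on the $\ell^1$ threshold, even if we only ask that $\|\hat x_s-x\|^2/n\to0$ in probability.

**Remark 1.** Neither axiom can be dropped from Corollary 4.4. Note first that $\min F>\rho$.

A flat has finitely many sparsest points, because the line through two of them with the same support would contain a sparser one. Selecting the lexicographically first of them defines a consistent Borel rule. Suppose that $x$ has $k<m$ nonzero coordinates. Almost surely, the corresponding columns of $A$ are linearly independent, and $Ax$ lies in the span of no other set of at most $k$ columns. So this rule recovers $x$ with probability tending to one for every $\alpha>\rho$.

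By the theorems of Lusin and Tietze, this rule agrees on $(n-m)$-flats with a continuous $\mathbb R^n$-valued map, outside a set of probability at most $1/n$. Projecting the value of that map onto the flat gives a continuous selection, which also succeeds for every $\alpha>\rho$.

**Conclusions.** Consistency and continuity characterize the choices made by the Tikhonov method with strictly pseudo-monotone regularizers. This holds for compact convex sets in every Banach space and, with coercive regularizers, for flats in dimension at least three. The resulting class of rules is strictly larger than those given by monotone regularizers or by convex penalties. Nevertheless, for noiseless Gaussian measurements of signals with independent, identically distributed coordinates, its optimal recovery threshold is that of separable convex penalties.
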